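# Slow Time Phase Codes That Attain the Limit of Antenna Diversity in Large MIMO Radars with Random On-Grid Scenes

Claude

*Autonomous unpublished manuscript*

*Abstract*—Slow time phase coding lets a MIMO radar operate its $N_T$ transmitters simultaneously, but leaves about $N_T$ angle-Doppler cells per measurement. We determine how many targets such a radar can recover. Targets occupy grid cells at random, and their amplitudes are independent, with uniform phase, bounded density and bounded dynamic range. We let $N_T\to\infty$ with a signal-to-noise ratio (SNR) that is a fixed power of $N_T$. The numbers $N_R$ of receivers and $N_P$ of pulses are at most polynomial in $N_T$, and the pulse repetition frequency slightly exceeds the Doppler bandwidth. In this regime, recovery at the noise level has a sharp threshold at $N_RN_P\log\mathrm{SNR}/(\log\mathrm{SNR}+\log N_T)$ targets. Above it, every slow time code and every estimator fail. Below it, a dithered Doppler division code and a polynomial time decoder find the exact support and estimate all amplitudes to within a logarithmic factor of the noise level.

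## I. INTRODUCTION

A MIMO radar with $N_T$ transmitters and $N_R$ receivers has the angular resolution of a virtual array of $N_TN_R$ elements, provided that the transmitters can be told apart. Slow time coding distinguishes them by phases that change from pulse to pulse. In Doppler Division Multiple Access (DDMA), each transmitter receives its own Doppler offset. The returns then separate only if the pulse repetition frequency (PRF) is $N_T$ times the Doppler bandwidth. Dithered DDMA [2] and random slow time codes [3] are used at lower PRF, where the scene must be recovered from an underdetermined system $\mathbf y=\mathbf A\mathbf x+\mathbf n$.

Sugavanam, Ertin, Anitori and van Rossum [1] asked for the limits of antenna diversity in this system. They stated a noise-level LASSO guarantee for a number of targets of order $N_RN_P/\log^2(N_TN_RN_P)$. Guarantees for fast time MIMO waveforms also lose logarithmic factors [4]–[6]. For $\ell_1$ recovery with Gaussian matrices such a loss is real: even without noise, the critical number of targets per measurement decays like $1/\log N_T$ at undersampling ratio $1/N_T$ [7]. The Gaussian curve has recently been proved for a large class of structured matrices at fixed undersampling ratio [8]. These results leave open whether a growing transmit array must reduce the number of targets per measurement to zero.

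In compressed sensing, the loss can be removed by spatial coupling, which uses a banded matrix and decodes inward from its boundary [9], [10]. Donoho, Javanmard and Montanari [11] proved that this reaches the information dimension limit studied in [12]. Their proof uses independent Gaussian entries and a fixed sparsity ratio; see also [13]. A physically realizable Gabor sampler was proposed in [14] and supported by simulations. A slow time code offers much less design freedom. It has constant modulus, is shared by all receivers, and acts on Doppler by convolution.

In this paper, we show that dithered DDMA can nevertheless be made optimal. Under assumptions (A1)–(A3) below, which specify a random on-grid scene, a large transmit array, $\mathrm{SNR}=N_T^s$ and a PRF just above the Doppler bandwidth, the threshold for noise-level recovery over all slow time codes is

$$K^*=N_RN_P\,\frac{\log \mathrm{SNR}}{\log \mathrm{SNR}+\log N_T}=N_RN_P\,\frac{s}{1+s}.\tag{1}$$

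Theorem 1 attains every fixed fraction of $K^*$ below one in polynomial time, and Theorem 2 is the converse. A constant number of targets per measurement is therefore possible for every $s>0$, with no asymptotic increase in PRF.

The code packs the Doppler offsets into a narrow band and places very few transmitters at the lowest offsets. The edge of the Doppler band then starts a decoding wave. The wave is the idea of [9]–[11], and successive cancellation along a power profile goes back to sparse superposition codes [15]. The scaling in (1) follows [16]. The contributions here are the constant modulus construction and an analysis that is sharp for it.

Some assumption on the scene is needed. With the equispaced offsets of [1] and $N_T\mid N_P$, a coset of $N_T$ Doppler bins is observed through only $N_TN_R$ numbers. Thus $N_TN_R+1$ suitably placed targets are unidentifiable for every dither and every $N_P$. The fixed-scene guarantee stated in [1] cannot hold for that code, and we do not use it.

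## II. SYSTEM MODEL

We adopt the model of [1] for one range bin. Write $M=N_T$ and $e(t)=\exp(2\pi\sqrt{-1}\,t)$. Transmitter $m$ multiplies pulse $p$ by a unimodular symbol $c_{p,m}$, chosen independently of the scene and noise. Receiver $r$ records

$$y(r,p)=\frac1{\sqrt{MN_RN_P}}\sum_{u=0}^{MN_R-1}\sum_{\nu=0}^{B-1}x_{u,\nu}\sum_{m=0}^{M-1}c_{p,m}\,e\Big(\frac{(mN_R+r)u}{MN_R}+\frac{p\nu}{N_P}\Big)+n(r,p).\tag{2}$$

A *cell* $j=(u_j,\nu_j)$ consists of an angle bin and a Doppler bin. The ratio $B/N_P$ is the Doppler bandwidth divided by the PRF. The noise samples are independent $\mathcal{CN}(0,\sigma^2)$. For every code the squared column norms of $\mathbf A$ average to one, so $\mathrm{SNR}=\sigma^{-2}$ is the integrated SNR of a unit target. We assume the following.

- **(A1)** Each cell holds a target independently with probability $\rho=\alpha/M$, for a fixed load $\alpha>0$. The support is $S$, and its expected size is $K=\alpha N_RB$.
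- **(A2)** The amplitudes are independent copies of a fixed circularly symmetric variable $X$ with bounded density and $1\le|X|\le D$.
- **(A3)** $M\to\infty$, with $N_R,N_P\le M^{C_0}$, $N_P-B\ge M^\eta$ and $B/N_P\to1$. Here $C_0,\eta>0$ are arbitrary constants.

Constants $c,C$ may depend on all fixed parameters. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(M^{-A})$ for every $A$. We write $U\prec V$ if $|U|\le V\log^CM$ w.o.p. Such bounds hold simultaneously over polynomially many indices.

The code depends on a number $b\in(0,1)$ and a large integer $\Lambda$, both chosen in Section III. Put $W=M^{b/\Lambda}$, $H=\lceil W\log W\rceil$, $\tau=1-1/W$ and

$$\pi_i=W^{-\Lambda}\binom{i+\Lambda-1}{\Lambda-1}\tau^i,\qquad i\ge0.$$

This negative binomial law has mean at most $\Lambda W$, so its mass beyond $H$ is $o(1)$. For $i<H$ and large $\Lambda$ we have $M\pi_i\ge M^{1-b}W^{-2}\ge W^8$. We can therefore choose integers $n_i=(1+o(1))M\pi_i$, $0\le i<H$, with sum $M$. Partition the transmitters uniformly at random into groups $\mathcal G_i$ of sizes $n_i$, and set

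$$c_{p,m}=\xi_m\,e(ip/N_P),\qquad m\in\mathcal G_i,\tag{3}$$

with independent uniform phases $\xi_m$. This is DDMA with frequency and phase dithering, in which transmitters share offsets.

Let $P_i=n_i/M$, with $P_i=0$ outside $[0,H)$. Then

$$P_i\le CW^{-\Lambda}\min(i+1,W)^{\Lambda-1},\qquad P_i=(1+o(1))W^{-\Lambda}\tbinom{i+\Lambda-1}{\Lambda-1}\ \text{ for }i=o(W).\tag{4}$$

For $0\le i\le W$ the first bound can be reversed up to a constant.

We will have $H\le M^\eta$, so there is no wrap-around in Doppler. After a unitary DFT over the pulses, output bin $w$ contains $\mathbf y(w)=\sum_jx_j\mathbf a_j(w)+\mathbf n(w)\in\mathbb C^{N_R}$, where

$$\mathbf a_{u,\nu}(w)=\sqrt{P_{w-\nu}}\;h_u(w-\nu)\,\mathbf r_u,\qquad h_u(i)=n_i^{-1/2}\sum_{m\in\mathcal G_i}\xi_me(mu/M)=\boldsymbol\chi_{u,i}^*\boldsymbol\xi .$$

Here $\mathbf r_u=N_R^{-1/2}\big(e(ru/(MN_R))\big)_r$, and $\boldsymbol\chi_{u,i}$ is a unit vector supported on $\mathcal G_i$. We call $h_u(i)$ the $i$th *tap*. Scene bins outside $[0,B)$ are regarded as empty, and outputs outside $[0,N_P)$ as zero. Orthogonality of characters gives, for every choice of phases,

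$$\rho\sum_u\mathbf a_{u,\nu}\mathbf a_{u,\nu}^*=\alpha\,\mathrm{diag}_w(P_{w-\nu})\otimes\mathbf I.\tag{5}$$

Put $\kappa_{jl}=1$ if $u_j\equiv u_l\pmod M$, and $\kappa_{jl}=W^{-3}$ otherwise. By Hoeffding's inequality for sampling without replacement, w.o.p.

$$|\boldsymbol\chi_{u_j,i}^*\boldsymbol\chi_{u_l,i}|\le\kappa_{jl}\quad\text{for all }i,j,l.\tag{6}$$

We fix a partition with this property.

Finally, let $\beta_{jl}=\mathbf r_{u_j}^*\mathbf r_{u_l}$. It vanishes for distinct angles that are congruent modulo $M$, and $\sum_{u'}|\mathbf r_u^*\mathbf r_{u'}|^2=M$. Divide the angles into $N_R$ *beams* of $M$ consecutive bins. Given a reference beam, let $\omega_l$ be the reciprocal of one plus the cyclic distance from it to the beam of $l$. The Dirichlet kernel bound gives $|\beta_{jl}|\le C\omega_l$ for $j$ in the reference beam.

## III. RECOVERY GUARANTEES

The decoder finds the support one Doppler bin at a time. At each step it estimates and subtracts the targets already passed (Lemma 3), and then detects the next bin in a fixed number $J$ of matched filtering rounds (Lemmas 4 and 5).

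We first choose the constants. Suppose $\alpha<s/(1+s)$ and $\sigma^2\le M^{-s}$. Fix a rational $b$ with $\alpha<b<s/(1+s)$. For $0<\delta<\epsilon\le1/20$, put $J=\lceil2/\epsilon\rceil+1$ and, for $1\le q\le J$,

$$\bar d_q(x)=\delta+|x|\,\mathbf 1\{(q-1)\epsilon|x|^2<1+8\epsilon\},\qquad v_q=\mathbb E\,\bar d_q(X)^2.$$

The function $\bar d_q$ will bound the uncancelled part of a target in round $q$. Put $\Delta_q=\epsilon$ for $q<J$ and $\Delta_J=1/\delta$. Since $v_J=\delta^2$, summing the indicators gives

$$\sum_q\Delta_qv_q\le1+8\epsilon+\epsilon D^2+10D\delta .$$

We can therefore choose $\epsilon$, then $\delta\le1/(32C_0+48)$, and then $\gamma>0$ so that

$$\alpha\sum_q\Delta_qv_q+(J+4)\gamma\le b.\tag{7}$$

Last, take $\Lambda$ such that $\Lambda'=b\Lambda/(1-b)$ is an integer, and so large that

$$W^{J+11}\le M^{\min(\gamma/6,\ \epsilon\delta^2,\ \eta,\ 1-b)}.\tag{8}$$

Put $G=\lceil M^{\gamma/\Lambda}\rceil$.

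**Lemma 1:** (i) For a fixed matrix $\mathbf Q$, we have $\boldsymbol\xi^*\mathbf Q\boldsymbol\xi-\operatorname{tr}\mathbf Q\prec\|\mathbf Q\|_F$. In particular $h_u(i)\prec1$, and for fixed numbers $c_i$ and a shift $d$,

$$\sum_ic_i\overline{h_u(i)}\,h_{u'}(i+d)-\mathbf 1\{d=0,\ u\equiv u'\}\sum_ic_i\prec\|c\|_2 .\tag{9}$$

(ii) Summing over the targets in any window of $O(H)$ Doppler bins,

$$\sum_l\omega_l\prec W,\qquad\sum_{l\ne l'}\omega_l\omega_{l'}\kappa_{ll'}\prec1.\tag{10}$$

*Proof:* For independent random signs, the Hanson–Wright inequality [17] bounds the probability of a deviation $t\|\mathbf Q\|_F$ from the trace by $4e^{-ct}$ for $t\ge1$. Multiplying the $\xi_m$ by such signs does not change their law, which proves the first claim. For (9), take $\mathbf Q=\sum_ic_i\boldsymbol\chi_{u,i}\boldsymbol\chi_{u',i+d}^*$. Its Frobenius norm is $\|c\|_2$, and (6) controls its trace.

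The first bound in (10) is Bernstein's inequality. It also shows that pairs with incongruent angles contribute $\prec1/W$ to the second. Let $Y$ be the sum of $\omega_l$ over the targets in one congruence class. These sums are independent across classes, with $Y\prec1$ and $\mathbb EY\le CW\log^2M/M$. The pairs within a class contribute at most $Y^2$, with expectation at most $(\mathbb EY)^2$. The total expectation is $o(1)$, so truncation and Bernstein's inequality finish the proof. ∎

The next lemma controls least squares at any load below one. Standard bounds for random subdictionaries [18] lose a logarithm here.

**Lemma 2:** Fix $\theta<1$. Let $\mathbf v_1,\dots,\mathbf v_n$ be unit vectors with $n\le M^C$, $|\mathbf v_j^*\mathbf v_l|\le M^{-c}$ for $j\ne l$, and $\rho\sum_l\mathbf v_l\mathbf v_l^*\preceq\theta\mathbf I$. Let $S$ contain each index independently with probability $\rho$. Then w.o.p., for all $j$,

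$$\operatorname{dist}^2\big(\mathbf v_j,\operatorname{span}\{\mathbf v_l:l\in S\setminus\{j\}\}\big)\ge(1-\theta)/4 .$$

*Proof:* We first complete the family to a nearly tight frame. Put $\lambda=-\log(1-\rho)$ and $\theta'=(1+\theta)/2$, and work in dimension $n+M$. The matrix $\mathbf E=\theta'\mathbf I-\lambda\sum\mathbf v_l\mathbf v_l^*$ has spectrum in $[(1-\theta)/3,1]$. Add $\lceil\operatorname{tr}\mathbf E/\lambda\rceil$ independent unit vectors $\mathbf E^{1/2}\boldsymbol\zeta/\sqrt{\operatorname{tr}\mathbf E}$, where $\boldsymbol\zeta$ has independent uniform phases as coordinates in an eigenbasis of $\mathbf E$.

By Hoeffding's inequality, all new inner products are $\prec M^{-1/2}$. By the matrix Bernstein inequality [19], the new vectors contribute $\mathbf E$ up to an error $\prec\sqrt\lambda$. Adding vectors can only decrease the distances. We may therefore assume, with $\mu=M^{-\min(c,1/3)}$ and a larger polynomial $n$, that

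$$|\mathbf v_j^*\mathbf v_l|\le\mu\ \ (j\ne l),\qquad\Big\|\lambda\sum_l\mathbf v_l\mathbf v_l^*-\theta'\mathbf I\Big\|\le\mu,\qquad\lambda\le\mu.\tag{11}$$

Select each index at an independent exponential time of rate $\lambda$, so that $S$ is the set selected by time 1. Let $\boldsymbol\Pi_t$ project onto the orthogonal complement of the vectors selected by time $t$. For unselected $j,l$ define

$$R_{jl}=\mathbf v_j^*\boldsymbol\Pi_t\mathbf v_l,\qquad U_{jl}=R_{jl}-(1-\theta't)\mathbf 1\{j=l\},\qquad F=\mu^p+\sum_{j,l}|U_{jl}|^p,$$

where $p=c_1\log M$. Stop when $F\ge\mu^{p/2}$. Until then $|U_{jl}|\le F^{1/p}\le\sqrt\mu$, and the $R_{jj}$ are bounded below.

When $m$ is selected, the terms with index $m$ leave $F$, and every other $R_{jl}$ changes by $y_{jlm}=-R_{jm}R_{ml}/R_{mm}$. Selected vectors are annihilated by $\boldsymbol\Pi_t$, so (11) gives

$$\lambda\sum_mR_{jm}R_{ml}=\theta'R_{jl}+O(\mu),\qquad\lambda\sum_m|R_{jm}|^2\le1.$$

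Replacing $R_{mm}$ by $1-\theta't$ and using Cauchy–Schwarz, the drift of $U_{jl}$ is

$$\theta'\mathbf 1\{j=l\}+\lambda\sum_{m\ne j,l}y_{jlm}=O(F^{1/p}).$$

By Hölder's inequality, the first-order part of the drift of $F$ is at most $Cp\,n^{2/p}F$.

For the remainder, note that $|y_{jlm}|\le C|R_{jm}||U_{ml}|\le|U_{ml}|/p$. The Taylor remainder of $|U_{jl}+y_{jlm}|^p$ is thus at most

$$p^2(|U_{jl}|+|y_{jlm}|)^{p-2}|y_{jlm}|^2\le Cp^2|R_{jm}|^2\big(|U_{jl}|^p+|U_{ml}|^p\big).$$

The matrix $(\lambda|R_{jm}|^2)$ has row and column sums at most one, so these terms contribute at most $Cp^2F$.

Hence the stopped process $Fe^{-C(pn^{2/p}+p^2)t}$ is a supermartingale. The probability of stopping by time 1 is at most

$$(n^2+1)\,\mu^{p/2}\exp\big(C(pn^{2/p}+p^2)\big).$$

Here $C$ does not depend on $c_1$, and $n^{2/p}=O(1)$. For small $c_1$ the bound is $\exp(-c'\log^2M)$. This proves the claim for $j\notin S$. The distance in the statement is independent of whether $j\in S$, so the claim follows for all $j$. ∎

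**Lemma 3:** Given the support in the Doppler bins $\nu<t$, weighted least squares on the outputs $w<t$ produces estimates with

$$\hat x_l-x_l\prec\big(G/\min(a,W)\big)^{\Lambda/2}$$

for every target with $a=t-1-\nu_l\ge G$.

*Proof:* Index the outputs by $z=t-1-w\ge0$. Put $N=\Lambda+\Lambda'$, so that $\Lambda'/N=b$, and define

$$\varpi_z=\binom{z+\Lambda'}{\Lambda'}\tau^z,\qquad\psi_z=W^\Lambda G^{-N}\max_{z'\le z}\varpi_{z'},\qquad\Gamma_a=\sum_iP_i\psi_{a-i},$$

with $\varpi_z=\psi_z=0$ for $z<0$. We have $\psi_z\asymp W^\Lambda G^{-N}\min(z+1,W)^{\Lambda'}$. Together with (4), this gives

$$\psi_z\le W^N\le\sigma^{-2},\qquad\Gamma_a\asymp\Big(\frac{\min(a+1,W)}G\Big)^N,\qquad P_i\psi_{a-i}\le\frac{C(1+\Gamma_a)}G.\tag{12}$$

The inequality $W^N=M^{b/(1-b)}\le\sigma^{-2}$ is where $b<s/(1+s)$ is needed.

The weights are chosen so that, for every $z$,

$$\sum_{i\ge0}\frac{P_i\psi_z}{\Gamma_{z+i}}\le\frac{1+o(1)}b.\tag{13}$$

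To prove this, note that $\psi$ is nondecreasing. Truncating $\pi$ to $i<H$ and renormalizing can only increase the mean of $\psi_{a-i}$, so $\Gamma_a\ge(1-o(1))(\pi*\psi)_a$. Let $z'\le z$ attain the maximum in $\psi_z$. Then $\psi_y\ge W^\Lambda G^{-N}\varpi_{y-z+z'}$ for all $y$, with equality at $y=z$. Also $(\pi*\varpi)_a=W^{-\Lambda}\binom{a+N}N\tau^a$. Up to a factor $1+o(1)$, the sum in (13) is therefore at most

$$\binom{z'+\Lambda'}{\Lambda'}\sum_{i\ge0}\frac{\binom{i+\Lambda-1}{\Lambda-1}}{\binom{z'+i+N}N}=N\binom{z'+\Lambda'}{\Lambda'}\int_0^1x^{z'}(1-x)^{\Lambda'-1}dx=\frac N{\Lambda'}=\frac1b.$$

Here we used $\binom{a+N}N^{-1}=N\int_0^1x^a(1-x)^{N-1}dx$.

Let $\boldsymbol\Psi=\mathrm{diag}(\psi_z)\otimes\mathbf I$. For each cell with $0\le\nu_j<t$, form $\tilde{\mathbf a}_j=(\boldsymbol\Psi^{1/2}\mathbf a_j,\mathbf e_j)$, where $\mathbf e_j$ is a coordinate vector. By (9) and (12), w.o.p. $\|\tilde{\mathbf a}_j\|^2=(1+o(1))(1+\Gamma_a)$, where $a=t-1-\nu_j$. For the same reason, the normalized vectors $\mathbf v_j$ have mutual inner products $\prec G^{-1/2}$. By (5) and (13),

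$$\Big\|\rho\sum_j\mathbf v_j\mathbf v_j^*\Big\|\le(1+o(1))\frac\alpha b+\rho,$$

which is bounded away from one.

Apply Lemma 2 conditionally on the code. The Gram matrix $\mathbf C=\mathbf I+\mathbf A_S^*\boldsymbol\Psi\mathbf A_S$ of the occupied cells with $\nu<t$ then satisfies $(\mathbf C^{-1})_{ll}\le C/(1+\Gamma_a)$.

The outputs $w<t$ involve only these targets. The estimate $\mathbf C^{-1}\mathbf A_S^*\boldsymbol\Psi\mathbf y$ has error $\mathbf C^{-1}(\mathbf A_S^*\boldsymbol\Psi\mathbf n-\mathbf x_S)$. Given the code and support, its $l$th entry is a sum of independent symmetric terms. Since $\sigma^2\boldsymbol\Psi\preceq\mathbf I$, it is subgaussian with variance proxy at most $CD^2(\mathbf C^{-1})_{ll}$. The lemma follows from (12). ∎

We now describe the detector for bin $t$. Shift the Doppler index so that this bin has index $G^2$. Subtract the estimates of Lemma 3 for all targets in negative bins, and call the result $\tilde{\mathbf y}$. Define scales and intervals by

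$$k_{J+1}=G^2+1,\qquad k_q=\big\lceil Gk_{q+1}M^{\alpha\Delta_qv_q/\Lambda}\big\rceil,\qquad I_q=[Gk_{q+1},k_q).$$

By (7), $k_1\le W/G$. Moreover

$$\ell_q:=\sum_{w\in I_q}\frac1w=(1+o(1))\frac{\alpha\Delta_qv_q\log M}\Lambda.\tag{14}$$

Start with $\hat{\mathbf x}^{(0)}=0$. In round $q=1,\dots,J$, each cell with $0\le\nu_j<k_{q+1}$ uses the filter

$$\mathbf f_j(w)=\frac{h_{u_j}(w-\nu_j)\,\mathbf r_{u_j}}{w\,\ell_q\sqrt{P_{w-\nu_j}}},\qquad w\in I_q,$$

and computes

$$Z_j^{(q)}=\hat x_j^{(q-1)}+\mathbf f_j^*\big(\tilde{\mathbf y}-\mathbf A\hat{\mathbf x}^{(q-1)}\big),\qquad\bar Z_j^{(q)}=\frac1q\sum_{q'\le q}Z_j^{(q')},\qquad\hat x_j^{(q)}=T_q(\bar Z_j^{(q)}).$$

The other entries of $\hat{\mathbf x}^{(q)}$ are zero. The Lipschitz gate $T_q$ is

$$T_q(z)=z\min\Big(1,\frac{(|z|-t_q)_+}\epsilon\Big),\qquad t_q=\frac{1+\epsilon}{\sqrt{q\epsilon}}.$$

The threshold decreases with $q$, so strong targets are cancelled first. A cell in bin $G^2$ is declared occupied if $|Z_j^{(J)}|>1/2$.

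We first analyze an *idealized* detector. In its round $q$, the vector $\tilde{\mathbf y}-\mathbf A\hat{\mathbf x}^{(q-1)}$ is replaced by $\mathbf A^{(q)}(\mathbf x-\hat{\mathbf x}^{(q-1)})$. Here $\mathbf x$ is restricted to $\nu\ge0$, and $\mathbf A^{(q)}$ is $\mathbf A$ with the taps $i<k_{q+1}$ deleted. Round $q$ then uses only the taps $k_{q+1}\le i<k_q$, whose phases are independent of the scene and of all earlier rounds.

After round $q<J$, call a target *bad* if $|\bar Z_j^{(q)}-x_j|>\delta$. Call an empty cell *bad* if $|\bar Z_j^{(q)}|>(1+\epsilon/2)/\sqrt{q\epsilon}$. Other cells are *good*. Good empty cells have estimate zero. Good targets satisfy

$$|x_j-\hat x_j^{(q)}|\le\bar d_{q+1}(x_j).\tag{15}$$

Indeed, if the gate is not fully open, then $|x_j|<t_q+2\epsilon|x_j|$, which implies $q\epsilon|x_j|^2<1+8\epsilon$.

**Lemma 4:** Let $L=\lceil\log M\rceil$. In the idealized detector, w.o.p. every beam has fewer than $2L$ bad cells after each round $q<J$, and $\bar Z_j^{(q)}\prec1$. Each cell in bin $G^2$ satisfies $|Z_j^{(J)}-x_j|\le1/4$ with probability at least $1-M^{-1/(16\delta)+o(1)}$.

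*Proof:* We use induction on $q$. Condition on the scene and the earlier rounds. Write $\mathbf d=\mathbf x-\hat{\mathbf x}^{(q-1)}$ and $k=Gk_{q+1}$. Only cells with $\nu_l<k_q$ reach $I_q$. For $q=1$ all cells count as good, and $|d_l|\le\bar d_1(x_l)$.

*Step 1: quadratic forms.* We have $\mathbf f_j^*\mathbf a_l^{(q)}=\beta_{jl}\,\boldsymbol\xi^*\mathbf Q_{jl}\boldsymbol\xi$, where

$$\mathbf Q_{jl}=\sum_{w\in I_q}c_{jl}(w)\,\boldsymbol\chi_{u_j,w-\nu_j}\boldsymbol\chi_{u_l,w-\nu_l}^*,\qquad c_{jl}(w)=\frac{\mathbf 1\{w-\nu_l\ge k_{q+1}\}}{w\,\ell_q}\sqrt{\frac{P_{w-\nu_l}}{P_{w-\nu_j}}}.$$

By (4), $c_{jl}(w)\le2/(w\ell_q)$. Hence $\|c_{jl}\|_2^2\le4/k$ and $\|c_{jl}\|_\infty\le2/\max(k,\nu_l)$. Different groups have disjoint supports, so (6) gives

$$|\operatorname{tr}(\mathbf Q_{jl}^*\mathbf Q_{j'l'})|\le\frac4k\kappa_{jj'}\kappa_{ll'}\mathbf 1\{\nu_l-\nu_j=\nu_{l'}-\nu_{j'}\},\tag{16}$$

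$$\|\mathbf Q_{jl}\mathbf Q_{jl'}^*\|\le\|c_{jl}\|_\infty\|c_{jl'}\|_\infty\kappa_{ll'}.\tag{17}$$

Also $\operatorname{tr}\mathbf Q_{jj}=1$, and $|\beta_{jl}\operatorname{tr}\mathbf Q_{jl}|\le C\omega_lW^{-3}$ for $l\ne j$, with the beam of $j$ as reference. Now

$$Z_j^{(q)}-x_j=d_j(\boldsymbol\xi^*\mathbf Q_{jj}\boldsymbol\xi-1)+\sum_{l\ne j}\beta_{jl}d_l\,\boldsymbol\xi^*\mathbf Q_{jl}\boldsymbol\xi .$$

By Lemma 1 and the induction hypothesis, the first term and the bad cells contribute $\prec k^{-1/2}$. The good targets with $\nu_l<k_{q+1}$ contribute one quadratic form. By (10) and (16), its squared Frobenius norm is $\prec k_{q+1}/k=1/G$ and its trace is $\prec W^{-2}$. Therefore

$$Z_j^{(q)}-x_j-\boldsymbol\xi^*\mathbf Q_j\boldsymbol\xi\prec G^{-1/2},\qquad\mathbf Q_j=\sum_l\beta_{jl}d_l\mathbf Q_{jl},\tag{18}$$

where the sum runs over the good targets with $k_{q+1}\le\nu_l<k_q$. Since $\nu_l>\nu_j$, the matrix $\mathbf Q_j$ is strictly lower triangular when the transmitters are ordered by offset.

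*Step 2: variances.* Expand $\operatorname{tr}(\mathbf Q_j^*\mathbf Q_{j'})$ for $j,j'$ in one beam. By (10) and (16), the terms with $l\ne l'$ total $\prec1/k$. If $j\ne j'$, a term with $l=l'$ requires $\nu_j=\nu_{j'}$. The two angles are then incongruent, and these terms also total $\prec1/k$.

If $j=j'$, then by (15) the terms with $l=l'$ total at most

$$\sum_{l\in S}\bar d_q(x_l)^2|\beta_{jl}|^2\|c_{jl}\|_2^2 .$$

This sum depends only on the scene and has independent terms of size $O(1/k)$. By (4), $\sum_{i\le w}P_i=(1+o(1))wP_{w-\nu_j}/\Lambda$ for $w\in I_q$. Using (14), the mean of the sum is at most

$$(1+o(1))\,\alpha v_q\sum_{w\in I_q}\frac1{w^2\ell_q^2}\cdot\frac w\Lambda=\frac{1+o(1)}{\Delta_q\log M}.$$

By Bernstein's inequality the same bound holds for the sum itself, w.o.p. In particular $\bar Z_j^{(q)}\prec1$, by (18) and Lemma 1.

Similarly, (10) and (17) give

$$\|\mathbf Q_j\|^2\prec k^{-2}+\sum_{l\in S}\frac{\omega_l^2}{\max(k,\nu_l)^2}\prec\frac1k.$$

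Thus $\|\mathbf Q_j^*\mathbf Q_{j'}\|_F\prec k^{-1/2}$, and Lemma 1 yields, w.o.p.,

$$\|\mathbf Q_j\boldsymbol\xi\|^2\le\frac{1+o(1)}{\Delta_q\log M},\qquad(\mathbf Q_j\boldsymbol\xi)^*\mathbf Q_{j'}\boldsymbol\xi\prec k^{-1/2}\quad(j\ne j').\tag{19}$$

Let $\mathcal E_q$ be the event that (18) and (19) hold for all cells and all pairs within a beam, in every round up to $q$. It has overwhelming probability.

*Step 3: joint tails.* Let $q<J$. Take $L$ distinct cells $j_1,\dots,j_L$ in one beam and unimodular numbers $\theta_m$. In each round $q'\le q$, put $\mathbf Q^{(q')}=\sum_m\theta_m\mathbf Q_{j_m}$.

A uniform phase satisfies $\mathbb E\exp(2\operatorname{Re}\bar\xi z)\le\exp|z|^2$. Reveal the phases round by round, and by increasing offset within each round. Triangularity gives, for every real $\lambda$,

$$\mathbb E\exp\Big(\sum_{q'\le q}\big[2\lambda\operatorname{Re}\boldsymbol\xi^*\mathbf Q^{(q')}\boldsymbol\xi-\lambda^2\|\mathbf Q^{(q')}\boldsymbol\xi\|^2\big]\Big)\le1.$$

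On $\mathcal E_q$, the squared norms sum to at most $V=(1+o(1))qL/(\epsilon\log M)$.

Suppose all $L$ cells have $|\bar Z^{(q)}_j-x_j|>\zeta$, for a constant $\zeta>0$. By (18), some choice of the $\theta_m$ among the $L$th roots of unity makes the real parts sum to at least $T=(1-o(1))qL\zeta$. There are $L^L=M^{o(L)}$ choices. Take $\lambda=T/V$ and apply Markov's inequality. Given the scene,

$$\mathbb P\big(\mathcal E_q,\ |\bar Z_{j_m}^{(q)}-x_{j_m}|>\zeta\text{ for all }m\big)\le M^{-(1-o(1))Lq\epsilon\zeta^2}.\tag{20}$$

A beam has at most $MW$ tested cells, and w.o.p. at most $W$ of them are targets. By (20), the probabilities of $L$ bad empty cells and of $L$ bad targets on $\mathcal E_q$ are at most

$$\big(MW\cdot M^{-1-\epsilon+o(1)}\big)^L\qquad\text{and}\qquad\big(W\cdot M^{-\epsilon\delta^2+o(1)}\big)^L.$$

Both are $M^{-cL}$ by (8), which completes the induction.

In round $J$, apply the same argument to one cell and that round alone, with $\zeta=1/4$ and $\Delta_J=1/\delta$. This gives the last assertion. ∎

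**Lemma 5:** If the true support in the bins before $t$ is supplied, then w.o.p. all actual statistics $Z_j^{(q)}$ are within $o(1)$ of the idealized ones.

*Proof:* Write $\tilde{\mathbf y}=\sum_{\nu_l\ge0}x_l\mathbf a_l+\mathbf z$, and let $G^2\le w<k_1$. A subtracted target has $a\ge G^2$ in the notation of Lemma 3, and reaches output $w$ through a tap $i\le w+a$. By (4), $P_i\le C(\min(a,W)/G^2)^\Lambda P_w$. By Lemma 3, its contribution to $\mathbf r_u^*\mathbf z(w)$ is $\prec\omega_lG^{-\Lambda/2}\sqrt{P_w}$.

Only $O(H)$ bins contribute, and the noise satisfies $\sigma^2\le CM^{-\gamma}P_w$. Thus (8) and (10) give

$$\mathbf r_u^*\mathbf z(w)\prec M^{-\gamma/3}\sqrt{P_w},\qquad\text{and hence}\qquad\mathbf f_j^*\mathbf z\prec M^{-\gamma/3}.$$

In round $q$, (4) also gives

$$\mathbf f_j^*\mathbf a_l\prec\omega_l,\qquad\mathbf f_j^*(\mathbf a_l-\mathbf a_l^{(q)})\prec\omega_lG^{-(\Lambda-1)/2}\le\omega_lM^{-\gamma/3}.$$

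Let $\Theta_q$ be the largest difference between actual and idealized statistics in the rounds up to $q$, with $\Theta_0=0$. If $\Theta_{q-1}=o(1)$, both estimates vanish on good empty cells, because these lie a fixed distance below the threshold. On the targets and bad cells, the estimates differ by at most $C\Theta_{q-1}$. These cells have $\sum\omega_l\prec W$ by (10) and Lemma 4. Therefore $\Theta_q\prec W(\Theta_{q-1}+M^{-\gamma/3})$. By induction and (8), $\Theta_J\prec W^JM^{-\gamma/3}\le M^{-\gamma/6}$. ∎

**Theorem 1 (Achievability):** Assume (A1)–(A3). Fix $s>0$, and let $\alpha<s/(1+s)$ and $0\le\sigma^2\le N_T^{-s}$. For the code (3), there is a decoder that uses polynomially many arithmetic operations and satisfies

$$\operatorname{supp}\hat{\mathbf x}=\operatorname{supp}\mathbf x,\qquad\|\hat{\mathbf x}-\mathbf x\|_\infty\le\sigma\log N_T$$

with probability at least $1-1/N_T$ for all large $N_T$. The probability is over the code, scene and noise. The decoder uses the law of $|X|$ and the fixed parameters.

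*Proof:* Run the detector for $t=0,\dots,B-1$, supplying the support found so far. First suppose that the true support is supplied at each step. By Lemmas 4 and 5, a union bound over at most $M^{2C_0+1}$ cells shows that all decisions are correct with probability $1-M^{-2+o(1)}$. On this event the actual decoder makes the same decisions, by induction on $t$.

Finish with ordinary least squares on the support. By (9), w.o.p. the columns have norms $1+o(1)$ and inner products $\prec W^{-1/2}$. By (5), $\rho\mathbf A\mathbf A^*\preceq\alpha\mathbf I$. Lemma 2 gives $((\mathbf A_S^*\mathbf A_S)^{-1})_{jj}\le C$. Each error is therefore Gaussian with variance at most $C\sigma^2$, and is at most $\sigma\log M$ w.o.p. Every step consists of linear algebra of polynomial size and scalar gates. ∎

Since $s$ is arbitrary, Theorem 1 gives exact recovery at every load $\alpha<1$ when there is no noise. The converse is a rate-distortion argument in the spirit of [12].

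**Theorem 2 (Converse):** Assume (A1)–(A3). Fix $s>0$, and let $\alpha>s/(1+s)$ and $\sigma^2=N_T^{-s}$. There is $c>0$ such that, for every slow time code and every estimator,

$$\|\hat{\mathbf x}-\mathbf x\|_2^2>N_T^{\,c}\,K\sigma^2$$

with probability tending to one.

*Proof:* Condition on the code, and put $n=N_RN_P$. Choose $s'=s-c\in(0,s)$ and $\epsilon\in(0,1/2)$ with $(1-2\epsilon)\alpha(1+s')>s$. For a fixed vector $\mathbf z$, let $\mathcal B(\mathbf z)$ be the event that

$$\|\mathbf x-\mathbf z\|_2^2\le KM^{-s'},\qquad\big||S|-K\big|\le\epsilon K.$$

On this event, at most $\epsilon K$ cells have $|x_j-z_j|^2>M^{-s'}/\epsilon$. For large $M$, the fixed set $\{j:|z_j|\ge1/2\}$ then has at most $2K$ elements. It contains at least $(1-2\epsilon)K$ targets with $|x_j-z_j|^2\le M^{-s'}/\epsilon$. By (A1) and the density bound in (A2),

$$\sup_{\mathbf z}\mathbb P(\mathcal B(\mathbf z))\le2^{2K}\big(CM^{-1-s'}\big)^{(1-2\epsilon)K}.$$

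For every code, $\mathbb E\|\mathbf y\|^2\le D^2K+n\sigma^2$. Hence $\|\mathbf y\|^2\le n\sqrt{\log M}$ with probability tending to one. On this set, the conditional density of $\mathbf y$ given $\mathbf x$ is at most $M^{sn(1+o(1))}$ times the standard complex Gaussian density. Changing measure to make $\mathbf y$ independent of $\mathbf x$, we obtain

$$\mathbb P\big(\|\hat{\mathbf x}-\mathbf x\|_2^2\le KM^{-s'}\big)\le o(1)+M^{sn(1+o(1))}\sup_{\mathbf z}\mathbb P(\mathcal B(\mathbf z)).$$

Since $K/n\to\alpha$, the right side tends to zero. ∎

## IV. CONCLUSION

Under (A1)–(A3) and with polynomial SNR, (1) is the exact limit of noise-level recovery for slow time coded MIMO radar. Each target costs $\log N_T$ for its location and $\log\mathrm{SNR}$ for its amplitude, while each measurement supplies $\log\mathrm{SNR}$. Dithered DDMA achieves this balance in polynomial time. It uses at most $N_T^\eta$ distinct Doppler offsets, so mutually orthogonal waveforms are not required.

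The result is asymptotic, and the constants in the proof require very large arrays. The converse concerns amplitudes together with locations, and does not bound support detection alone. We have not treated off-grid targets, amplitude laws with unbounded dynamic range, or a PRF far above the Doppler bandwidth.
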